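# Ranking in Unknown Coordinates: The Limits of Order Restrictions in Difference-in-Difference Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arkhangelsky [2017] extends rank invariance to $K\ge 2$ outcomes by requiring all clusters to rank subjects in the same lexicographic order after a common, unknown change of coordinates. For finitely many absolutely continuous pretreatment distributions, I determine the weak closure of the set of joint distributions of potential outcomes that this restriction allows. Clusters with the same distribution must have the same potential outcomes, and the closure satisfies no other constraint. In particular, if the distributions are pairwise distinct, then every coupling is a weak limit of Knothe–Rosenblatt couplings in common smooth coordinates. In that case the restriction does not narrow the bounds on means of bounded outcomes in a two-period design with one control cluster. With any finite number of clusters and periods of repeated cross-sections, no valid test of the restriction has power above its level against injective models with distinct pretreatment distributions.

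**Keywords:** Difference-in-difference; Rank invariance; Partial identification; Knothe–Rosenblatt transportation

## 1 Introduction

I study how much can be learned about counterfactuals from the assumption that several clusters rank their subjects in the same way, when the outcome is a vector and the ranking criterion is unknown.

Consider schools that report scores in mathematics and reading. With a single score, rank invariance determines what each student would have obtained in every other school. This type of argument underlies the model of Athey and Imbens [2006]. With two scores, we might believe that students keep their ranks in some composite measure of achievement, with ties broken by a second measure, without knowing either formula.

This is the *weak order restriction* of Arkhangelsky [2017, Assumption 3.5.3]. That paper shows that the map between two clusters is a Knothe–Rosenblatt map in the unknown coordinates $g$. It observes that different choices of $g$ give different maps, so point identification fails. It does not describe the identified set.

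There are reasons to expect informative bounds. The same $g$ has to serve all clusters. If two clusters have the same distribution, then every $g$ produces the identity map, which suggests that similar clusters should give narrow bounds. Also, any linear relation among the distributions holds in all coordinates, and so ties together the ranks that an outcome has in different clusters.

I show that none of this helps. Let $\mu_1,\dots,\mu_J$ be absolutely continuous distributions on $\mathbb R^K$, $K\ge2$. Proposition 4.1 states that the weak closure of the set of couplings allowed by the restriction is

$$
\Pi^{=}:=\{\pi\in\Pi(\mu_1,\dots,\mu_J):\ \pi(Y_c=Y_{c'})=1\text{ whenever }\mu_c=\mu_{c'}\}. \tag{1.1}
$$

Infinitely differentiable changes of coordinates suffice. Thus an arbitrarily small difference between two distributions moves us from point identification to a set that is dense among all couplings. I use this result to derive sharp bounds and an impossibility result for inference. In an extension with two clusters, regular densities, and first marginal distribution functions that differ almost everywhere, I show that knowing $g$ up to a small uniform error restricts only its first coordinate in the limit.

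Failures of identification with multidimensional heterogeneity are known. Nasr-Esfahany and Kıcıman [2023] give non-identification results for structural models with multivariate noise. Braun et al. [2026] show that, without covariate heterogeneity, unrestricted diffeomorphic models allow an individual counterfactual to take any value. These results do not impose a common order. Torous et al. [2021] and De Lara and Ganassali [2025] study transportation maps in known coordinates.

The closest mathematical result is the density of shuffles of the comonotone coupling (Vitale [1990], Mikusiński et al. [1992]). There each variable is reordered separately. Here a single reordering must serve all variables, and (1.1) shows that this changes the answer. For two clusters the statement resembles the conjugacy lemma of Halmos [1956]. To my knowledge it is new even in that case, but the main difficulty arises with three or more clusters.

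The proof borrows two ideas. Adding a scale coordinate to absorb density ratios goes back to Maharam [1964]. Improving a structure through repeated two-fold covers is familiar from Bilu and Linial [2006].

### Notation

$\Pi(\mu_1,\dots,\mu_J)$ is the set of laws of $(Y_1,\dots,Y_J)$ with $Y_c\sim\mu_c$. I write $g_\#\mu$ for an image measure, $\|\cdot\|$ for total variation distance, and $\succ$ for the lexicographic order. For an open set $O\subseteq\mathbb R^K$, $\mathcal G(O)$ is the group of $C^\infty$ diffeomorphisms of $\mathbb R^K$ that equal the identity outside a compact subset of $O$. The first coordinate of $g$ is $g_1$.

The torus $\mathbb T^D$ is identified with $[0,1)^D$. A *step function* is constant on each cell of a finite partition into boxes. The fractional part of $r$ is $\{r\}$. I use Dirichlet's theorem in the following form: for finitely many reals $\alpha_i$ and any $\eta>0$, there are arbitrarily large integers $M$ such that every $M\alpha_i$ is within $\eta$ of an integer.

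## 2 Model

### 2.1 Setup

There are $J\ge2$ clusters, $K\ge2$ outcomes and finitely many periods. In period $t$ the unobservable $\nu_t\in V$ has law $\lambda_t$ and is independent of the cluster assignment. The untreated outcome in cluster $c$ is $h_c(\nu_t)\in\mathbb R^K$. Treated outcomes are unrestricted Borel functions of $\nu_t$, which may vary with the cluster and the period. Nobody is treated in period 1. For every cluster and period, the data reveal the distribution of the realized outcome.

**Assumption 2.1.1.** (BASIC MODEL) *$V$ is a standard Borel space, each $h_c$ is Borel and injective, each $\mu_c:=(h_c)_\#\lambda_1$ is absolutely continuous, and $\lambda_t\ll\lambda_1$ for all $t$.*

**Assumption 2.1.2.** (WEAK ORDER RESTRICTION) *There is a homeomorphism $g$ of $\mathbb R^K$ such that, for all $v,v'\in V$, whether $g(h_c(v))\succ g(h_c(v'))$ holds does not depend on $c$.*

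This is the $J$-cluster version of Assumptions 2.3.1, 2.3.3, 3.2.1 and 3.5.3 in Arkhangelsky [2017], with $h_c$ a bijection onto its image. Let $\mathcal I$ be the set of laws of $(h_1(\nu_1),\dots,h_J(\nu_1))$ over all models that satisfy both assumptions and have marginals $\mu_1,\dots,\mu_J$.

I will use the following models. Fix a connected open set $O$ with $\mu_c(O)=1$ for all $c$, for example $O=\mathbb R^K$. For an absolutely continuous $\mu$, let $Q_\mu:(0,1)^K\to\mathbb R^K$ be the Knothe–Rosenblatt map from the uniform law to $\mu$. Its $k$-th coordinate is the conditional quantile function of the $k$-th outcome given the preceding ones. Choosing atomless versions of all conditional laws makes $Q_\mu$ strictly increasing for $\succ$.

For $g\in\mathcal G(O)$, take $\nu_1$ uniform on $(0,1)^K$ and set

$$
h_c^g:=g^{-1}\circ Q_{g_\#\mu_c},\qquad \pi_g:=\text{law of }(h^g_1(\nu_1),\dots,h^g_J(\nu_1)). \tag{2.1}
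$$

Then $\pi_g\in\mathcal I$.

**Remark 2.1.1.** Suppose that $O=(0,1)^K$ and that the densities are continuous and positive on $[0,1]^K$. Then each $h_c^g$ is a homeomorphism of $O$. In this case the models (2.1) also satisfy the support and continuity conditions, Assumptions 3.2.2 and 3.5.2, of Arkhangelsky [2017].

The order restriction has one immediate implication.

**Lemma 2.1.** (EQUAL DISTRIBUTIONS) $\mathcal I\subseteq\Pi^=$.

*Proof.* Let $\mu_c=\mu_{c'}$, $Z=g(h_c(\nu_1))$ and $Z'=g(h_{c'}(\nu_1))$. These vectors have the same law. Their joint law is concentrated on a Borel set, the injective image of $V$, on which the two lexicographic orders agree. Hence the events $\{Z_1\le x\}$ and $\{Z_1'\le x\}$ are nested. They have equal probabilities, so $Z_1=Z_1'$ almost surely.

Conditionally on this common value, $Z$ and $Z'$ again have the same law and are concentrated on the same set. Repeating the argument for each coordinate gives $Z=Z'$. □

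### 2.2 Discussion of the strategy

For the converse, I divide the outcome space into finitely many categories. When $K\ge2$, a smooth index $g_1$ can list pieces of these categories in any order, up to a set of small probability. I call such a list a word. As the rank of a subject rises, each cluster moves through the same word at speeds determined by its own distribution. The task is to write a word on which the clusters simultaneously visit categories with prescribed frequencies.

I first solve an easier problem, in which each cluster has its own random word and these words have the same law. I then place all the required words inside one long word. Small insertions make some clusters run ahead of others, and this is where the distributions need to be distinct.

Constant leads act as translations, which commute, whereas the permutations that match the words need not commute. I therefore vary the leads on many scales. A polynomial identity allows me to correct one cluster at a time, even when the distributions are linearly dependent.

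## 3 Finitely many categories

### 3.1 Words

Let $p_1,\dots,p_J$ be probability vectors on a finite alphabet $\mathcal A$. A *word* is a finite sequence of entries $(a_i,\ell_i)$, with letter $a_i\in\mathcal A$ and size $\ell_i>0$. Cluster $c$ *reads* the entries in order and spends time $\ell_ip_c(a_i)$ on entry $i$.

A word $w$ is *balanced* if the sizes of each letter sum to one. Every cluster then finishes at time 1. Let $R_cw(\tau)$ be the letter that cluster $c$ reads at time $\tau\in[0,1)$. For balanced words define

$$
\kappa(w_1,\dots,w_J):=\text{law of }(R_1w_1(\tau),\dots,R_Jw_J(\tau)),\qquad \tau\sim U[0,1].
$$

This is an element of $\Pi(p_1,\dots,p_J)$.

### 3.2 Separate words with a common distribution

**Lemma 3.1.** (SEPARATE WORDS) *For every $\pi\in\Pi(p_1,\dots,p_J)$ and $\varepsilon>0$ there are a finite set $X$, balanced words $(w_x)_{x\in X}$ and permutations $\sigma_1,\dots,\sigma_J$ of $X$ such that*

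$$
\Big\|\frac1{|X|}\sum_{x\in X}\kappa\big(w_{\sigma_1^{-1}x},\dots,w_{\sigma_J^{-1}x}\big)-\pi\Big\|\le\varepsilon. \tag{3.1}
$$

*Proof.* **Step 1: a random tape.** Fix $\beta>0$ and $\delta\in(0,1/2)$. The positive numbers among the $p_c(a)$ generate a multiplicative group isomorphic to some $\mathbb Z^k$. A large box $\Lambda$ in this group satisfies

$$
|\Lambda^\circ|\ge(1-\delta)|\Lambda|,\qquad \Lambda^\circ:=\bigcap_{c,a:\ p_c(a)>0}p_c(a)\Lambda .
$$

Start with a blank half-line, which every cluster reads at unit speed. Independently for each $(a,m)\in\mathcal A\times\Lambda$, insert entries with letter $a$ at the points of a Poisson process of rate $\beta/(m|\Lambda|)$. Give these entries independent exponential sizes with mean $m$.

When cluster $c$ reads this tape, record the state $0$ on blanks. On an entry of type $(a,m)$, record $(a,d)$ with $d=mp_c(a)$. Letters with $p_c(a)=0$ take no time. The result is a finite Markov chain $\xi_c$ with rates

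$$
0\to(a,d):\ \frac{\beta p_c(a)}{d|\Lambda|},\qquad (a,d)\to0:\ \frac1d,\qquad p_c(a)>0,\quad d\in p_c(a)\Lambda .
$$

Its stationary mass at $0$ is $\theta=1/(1+\beta)$.

Define a target chain $\zeta$, also started at $0$. Its other states are the pairs $(\omega,d)$ with $\omega\in\mathcal A^J$, $\pi(\omega)>0$ and $d\in\Lambda^\circ$. Its rates are

$$
0\to(\omega,d):\ \frac{\beta\pi(\omega)}{d|\Lambda|},\qquad(\omega,d)\to0:\ \frac1d .
$$

Its stationary mass at $0$ is some $\theta^\circ\in[\theta,2/\beta]$. Conditionally on $\zeta\neq0$, the stationary law of $\omega$ is $\pi$.

**Step 2: coupling.** Couple $\xi_c$ with $\zeta$ by allowing two kinds of excursion from $(0,0)$.

- At rate $\beta\pi(\omega)/(d|\Lambda|)$, for $d\in\Lambda^\circ$, the chains jump to $(\omega_c,d)$ and $(\omega,d)$. They return together at rate $1/d$.
- At rate $\beta p_c(a)/(d|\Lambda|)$, for $d\in p_c(a)\Lambda\setminus\Lambda^\circ$, only $\xi_c$ jumps, to $(a,d)$. The chains then run independently until both are at $0$. I call this excursion *unmatched*.

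Both marginal chains have the correct rates, because the $c$-th marginal of $\pi$ is $p_c$.

To bound the length of an unmatched excursion, I use a standard identity (Aldous and Fill [2002, Chapter 2]). In a finite irreducible chain with transition function $P_\tau$, the mean hitting time of $o$ from $x$, multiplied by the stationary mass of $o$, equals $\int_0^\infty(P_\tau(o,o)-P_\tau(x,o))\,d\tau$.

Apply this to the independent pair, started from $((a,d),0)$, and let $L$ be its mean hitting time of $(0,0)$. Let $P^c$ be the transition function of $\xi_c$, and put

$$
A(\tau)=\mathbb P(\zeta_\tau=0\mid\zeta_0=0),\qquad B(\tau)=P^c_\tau((a,d),0).
$$

The backward equation gives $P^c_\tau(0,0)-B(\tau)=d\,B'(\tau)$. The transition graph of $\zeta$ is a tree, so $\zeta$ is reversible. Hence $A$ is a mixture of nonincreasing exponentials, and it decreases from $1$ to $\theta^\circ$. Integration by parts gives

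$$
\theta\theta^\circ L=d\int_0^\infty AB'=d\Big(\theta\theta^\circ+\int_0^\infty(-A')B\Big)\le d(\theta\theta^\circ+1-\theta^\circ)\le d .
$$

Thus $L\le d(1+\beta)^2$. By the renewal-reward theorem, the long-run fraction of time spent in unmatched excursions is at most

$$
\sum_{a:\ p_c(a)>0}\ \sum_{d\in p_c(a)\Lambda\setminus\Lambda^\circ}\frac{\beta p_c(a)}{d|\Lambda|}\,d(1+\beta)^2\le\delta\beta(1+\beta)^2 .
$$

Glue the $J$ couplings along $\zeta$, and draw a tape for each cluster from its conditional law given $\xi_c$. We obtain $J$ tapes with the same law. Outside a long-run fraction of time at most

$$
\varepsilon_1:=2/\beta+J\delta\beta(1+\beta)^2,
$$

the target chain is in some state $(\omega,d)$ and each cluster $c$ reads $\omega_c$ on its own tape. Choosing first $\beta$ and then $\delta$ makes $\varepsilon_1$ arbitrarily small.

**Step 3: finite words.** Cut each tape when its total blank length reaches $H$. Replace each blank stretch of length $\ell$ by one entry of size $\ell$ for every letter. This changes no reading times. As $H\to\infty$, the total size of each letter and the reading time of each cluster are $(1+\beta)H(1+o(1))$ almost surely.

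Fix $\eta>0$ and put $H'=(1+\eta)(1+\beta)H$. If no letter has total size above $H'$, append entries to bring every total to $H'$, and divide all sizes by $H'$. Otherwise use a fixed balanced word. This produces identically distributed balanced words $W_1,\dots,W_J$. The rescaling is the same for all tapes, so Step 2 gives

$$
\limsup_{H\to\infty}\|\mathbb E\,\kappa(W_1,\dots,W_J)-\pi\|\le\varepsilon_1+2\eta .
$$

The pseudometric $\max_c\mathrm{Leb}\{R_cw\ne R_cw'\}$ is separable, and $\kappa$ is 1-Lipschitz in each argument. Rounding all $W_c$ by the same rule therefore makes them finitely valued, with arbitrarily small error, and keeps their laws equal.

Joint laws with equal marginals on a finite set form a rational polytope, so we may also assume that all probabilities are rational. The $W_c$ are then functions on a finite set $X$ with the uniform law, and they take each value equally often. Hence $W_c(x)=W_1(\sigma_c^{-1}x)$ for some permutations $\sigma_c$. Set $w_x=W_1(x)$. □

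### 3.3 Implementing permutations by shifts

Throughout this subsection, $s_1,\dots,s_J$ are distinct nonzero numbers in $[-1/2,1/2]$.

Call a Borel map $v:\mathbb T^D\to\mathbb R^D$ *triangular* if each coordinate $v_k$ depends only on the coordinates of $z$ that precede $z_k$. By Fubini's theorem, the maps

$$
S_cz:=z+s_cv(z)\pmod 1
$$

then preserve Lebesgue measure. A *scheme* is a triangular step function. All clusters use the same $v$. The next lemma shows that we can nevertheless single out one of them.

**Lemma 3.2.** (SWITCHING ONE CLUSTER) *For every cluster $c^\star$ and $\eta>0$ there are a scheme and a step function $\varphi$ with values $\pm1$ such that, outside a set of measure at most $\eta$,*

$$
\varphi(S_{c^\star}z)=-\varphi(z),\qquad \varphi(S_cz)=\varphi(z)\quad(c\ne c^\star). \tag{3.2}
$$

*Proof.* Let $q$ be the polynomial of degree at most $J$ with $q(0)=0$, $q(s_{c^\star})=1$, and $q(s_c)=0$ for $c\ne c^\star$. For $z=(z_0,\dots,z_J)\in\mathbb R^{J+1}$ put

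$$
P_z(y)=\sum_{k=1}^Jz_ky^{J-k},\qquad\Phi(z)=P_z(z_0).
$$

Set $f_0=1$, and define $f_1,\dots,f_J$ by

$$
\sum_{k=1}^Jf_k(z)y^{J-k}=\frac{q(y-z_0)-P_z(y)+P_z(z_0)}{y-z_0}. \tag{3.3}
$$

The right side is a polynomial in $y$ of degree at most $J-1$. For $j\ge1$, the variable $z_j$ contributes only to powers of $y$ below $J-j$. Hence $f_k$ is a polynomial in $z_0,\dots,z_{k-1}$. Taking $y=z_0+s$ in (3.3) gives

$$
\Phi(z+sf(z))=P_z(z_0+s)+s\sum_{k=1}^Jf_k(z)(z_0+s)^{J-k}=\Phi(z)+q(s).
$$

So $\varphi=(-1)^{\lfloor\Phi\rfloor}$ satisfies (3.2) exactly for the maps $z\mapsto z+s_cf(z)$ on $\mathbb R^{J+1}$.

Now restrict to a box $\prod_k[0,L_k)$. The supremum of $|f_k|$ on the box depends only on $L_0,\dots,L_{k-1}$. Choose each $L_k$ much larger than this supremum. Then only an arbitrarily small fraction of the points leave the box under any of the $J$ maps. Rescaling the box to $\mathbb T^{J+1}$ gives a triangular $v$ for which (3.2) fails on an arbitrarily small set.

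It remains to pass to step functions. The function $\varphi$ is continuous almost everywhere, because $\partial\Phi/\partial z_J=1$. Approximate $v$ uniformly by triangular step functions. Since $S_c$ preserves measure, $\varphi(S_cz)$ is eventually unchanged for almost every $z$. Fix a sufficiently close approximation, and then approximate $\varphi$ in measure by a step function with values $\pm1$. The new maps $S_c$ also preserve measure, so the additional error is arbitrarily small. □

**Lemma 3.3.** (ARBITRARY PERMUTATIONS) *Let $\sigma_1,\dots,\sigma_J$ be permutations of a finite set $X$, and let $\varepsilon>0$. There are a scheme on some $\mathbb T^D$ and a uniformly distributed step function $\chi:\mathbb T^D\to X$ such that $\chi(S_cz)=\sigma_c\chi(z)$ for all $c$, outside a set of measure at most $\varepsilon$.*

*Proof.* Let $\Gamma$ be the group of permutations of $X$. For a scheme $v$ and a step function $G$ with values in $\Gamma$, define

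$$
E_c=\{z:\ G(S_cz)\ne\sigma_cG(z)\},\qquad e_c=\mathrm{Leb}(E_c).
$$

Each $E_c$ is a finite union of boxes.

Fix $c^\star$ and $\eta\le1/2$, and take $(v',\varphi)$ from Lemma 3.2. On the product of the two tori use the scheme

$$
(z,z')\mapsto\big(v(z),\ \mathbf 1_{E_{c^\star}}(z)\,v'(z')\big).
$$

For $\gamma\in\Gamma$ define the new label

$$
G^\gamma(z,z')=\begin{cases}G(z),&\varphi(z')=1,\\ G(z)\gamma,&\varphi(z')=-1.\end{cases}
$$

If a shift does not change $\varphi$, both sides of the desired identity are multiplied on the right by the same element. The identity then holds exactly when it held before. This covers every cluster when $z\notin E_{c^\star}$. It also covers every $c\neq c^\star$ when $z'$ satisfies (3.2).

Now suppose that $z\in E_{c^\star}$ and that $z'$ satisfies (3.2). Depending on the sign of $\varphi(z')$, the identity for $c^\star$ becomes

$$
G(S_{c^\star}z)\gamma=\sigma_{c^\star}G(z)\qquad\text{or}\qquad G(S_{c^\star}z)=\sigma_{c^\star}G(z)\gamma .
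$$

In either case it holds for exactly one $\gamma$. Averaging over $\Gamma$, we find a single $\gamma$ for which the new errors satisfy

$$
e'_{c^\star}\le\Big(1-\frac1{2|\Gamma|}\Big)e_{c^\star},\qquad e'_c\le e_c+\eta\quad(c\ne c^\star).
$$

Start with $v=0$ and a constant $G$, and apply this operation $n$ times to each cluster in turn. At the end, every error is at most $(1-1/(2|\Gamma|))^n+Jn\eta$. This is below $\varepsilon/J$ if we choose first $n$ and then $\eta$.

Finally, add a coordinate $z''$ that is not shifted, with a uniformly distributed step function $x(z'')\in X$. The function $\chi(z,z'')=G(z)x(z'')$ has the required properties. □

The next step replaces the coordinates of the torus by separated scales on an interval.

**Lemma 3.4.** (SHIFTS ON AN INTERVAL) *Let $\sigma_c$, $X$ and $\varepsilon$ be as in Lemma 3.3. There are a step function $\psi:[0,1]\to X$, with law within $\varepsilon$ of uniform, and a piecewise linear 1-Lipschitz function $u$ with $u(0)=u(1)=0$, such that outside a set of measure at most $\varepsilon$,*

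$$
u'(r)=0\qquad\text{and}\qquad\psi(r+s_cu(r))=\sigma_c\psi(r)\ \text{ for all }c. \tag{3.4}
$$

*Proof.* Take $v$ and $\chi$ on $\mathbb T^D$ from Lemma 3.3, with error $\varepsilon/2$. Fix $\eta>0$. I choose integers $M_1,\dots,M_D$ successively and put $z(r)=(M_1r,\dots,M_Dr)\bmod1$.

The step function $r\mapsto v_k(z(r))$ is determined by $M_1,\dots,M_{k-1}$. Choose a continuous piecewise linear function $u_k$ that vanishes at $0$ and $1$ and agrees with it outside finitely many intervals of total length at most $\eta/D$. With $M_0=1$, use Dirichlet's theorem to choose $M_k$ such that:

- $M_k\ge D\,\mathrm{Lip}(u_k)$ and $M_k\ge M_{k-1}/\eta$;
- $M_ks_c\alpha/M_j$ is within $\eta$ of an integer for all $c$, all $j<k$, and all values $\alpha$ of $v_j$.

Set $u=\sum_ku_k/M_k$ and $\psi=\chi\circ z$. The function $u$ is 1-Lipschitz. Outside a set of measure at most $\eta$, we have $u'(r)=0$ and

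$$
M_k(r+s_cu(r))=M_kr+s_cv_k(z(r))+\sum_{j\ne k}\frac{M_k}{M_j}s_cv_j(z(r)).
$$

The last sum is within $C\eta$ of an integer, where $C$ depends only on the scheme. Thus $z(r+s_cu(r))$ is within $C\eta$ of $S_cz(r)$ in each coordinate of the torus.

Let $r$ be uniform and let $\eta\to0$. Every nonconstant character of $\mathbb T^D$ eventually has mean zero at $z(r)$. So $z(r)$ converges in law to a uniform vector $Z$. Step functions are continuous almost everywhere, and each $S_cZ$ is uniform. The continuous mapping theorem gives

$$
\big(\psi(r),(\psi(r+s_cu(r)))_c\big)\ \xrightarrow{d}\ \big(\chi(Z),(\chi(S_cZ))_c\big).
$$

The claim follows for small $\eta$. □

### 3.4 A single word

**Proposition 3.1.** (ONE WORD FOR ALL CLUSTERS) *If $p_1,\dots,p_J$ are pairwise distinct, then the laws $\kappa(w,\dots,w)$, with $w$ balanced, are dense in $\Pi(p_1,\dots,p_J)$.*

*Proof.* Choose $b\in[-1/2,1/2]^{\mathcal A}$ so that the numbers $s_c=\sum_ab_ap_c(a)$ are distinct and nonzero. This only requires avoiding finitely many hyperplanes.

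Fix $\pi$ and $\varepsilon$. Take $X$, $w_x$ and $\sigma_c$ from Lemma 3.1, and then $\psi$ and $u$ from Lemma 3.4. Each map $T_c(r)=r+s_cu(r)$ is an increasing homeomorphism of $[0,1]$ with slopes in $[1/2,3/2]$.

Divide $[0,1]$ into $M$ equal cells. Build a word $w^M$ by going through the cells from left to right.

- If $u$ is constant on the cell, write $w_x$ with all sizes divided by $M$, where $x$ is the value of $\psi$ at the midpoint.
- Otherwise let $\Delta$ be the increment of $u$ over the cell. Write each letter $a$ once, with size $1/M+b_a\Delta>0$.

The total size of letter $a$ is $1+b_a(u(1)-u(0))=1$, so $w^M$ is balanced. Cluster $c$ spends time $1/M+s_c\Delta$ on a cell $I$. It therefore reads that cell exactly during $T_c(I)$.

The function $u$ takes finitely many values $\alpha$ on its intervals of constancy. Let $M\to\infty$ along integers for which all $Ms_c\alpha$ tend to zero modulo one.

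Let $\tau$ be uniform and put $r_c=T_c^{-1}(\tau)$. Each $r_c$ has density at most $3/2$. With probability at least $1-\tfrac32J\varepsilon-o(1)$, every $r_c$ satisfies (3.4) and lies in a cell on which $u$ and $\psi$ are constant. On this event $\psi(r_c)=\sigma_c^{-1}\psi(\tau)$, and hence

$$
R_cw^M(\tau)=R_cw_{\sigma_c^{-1}\psi(\tau)}(\{Mr_c\}).
$$

On the same event, $M\tau-Mr_c=Ms_cu(r_c)$ tends to zero modulo one, uniformly. The finitely many functions $R_cw_x$ are step functions, and $\{M\tau\}$ is uniform. So replacing $\{Mr_c\}$ by $\{M\tau\}$ changes the letter with probability $o(1)$.

Finally, since $\psi$ is a step function, the law of $(\psi(\tau),\{M\tau\})$ converges in total variation to the product of the law of $\psi(\tau)$ and the uniform law. Together with (3.1), this gives

$$
\limsup_M\|\kappa(w^M,\dots,w^M)-\pi\|\le(\tfrac32J+2)\varepsilon. \qquad\square
$$

## 4 Identification

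### 4.1 The identified set

Two lemmas turn a word into a change of coordinates. The first is the only place where $K\ge2$ is used.

**Lemma 4.1.** (SORTING) *Let $O\subseteq\mathbb R^K$ be open and connected, with $K\ge2$. Let $B_1,\dots,B_n\subseteq O$ be disjoint Borel sets, and let $N_1,\dots,N_n\subseteq O$ be nonempty open sets. For every finite absolutely continuous measure $\bar\mu$ and $\eta>0$, there is $g\in\mathcal G(O)$ with $\sum_i\bar\mu(B_i\setminus g^{-1}(N_i))\le\eta$.*

*Proof.* Approximate the $B_i$ from inside by compact sets. Take a grid so fine that every closed grid cube meeting one of these sets lies in $O$ and meets no other. Assign each such cube the corresponding index, and shrink it slightly about its center. This gives finitely many disjoint closed cubes. Up to total mass $\eta$, each $B_i$ is covered by the cubes with index $i$.

On a connected manifold of dimension at least two, compactly supported diffeomorphisms can send any finite list of distinct points to any other list of distinct points of the same length (Michor and Vizman [1994]). Choose $g'\in\mathcal G(O)$ that sends the center of every cube with index $i$ into $N_i$.

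Let $g''\in\mathcal G(O)$ contract each cube toward its center. Such a map is given by the flow of radial vector fields cut off in disjoint neighborhoods of the cubes. If the contraction is strong enough, $g=g'\circ g''$ maps every cube with index $i$ into $N_i$. □

Let $(A_a)_{a\in\mathcal A}$ be a finite Borel partition of $O$, and put $p_c(a)=\mu_c(A_a)$. For a coupling $\pi$, let $[\pi]$ be the joint law of the categories of $Y_1,\dots,Y_J$.

Take a balanced word $w=((a_i,\ell_i))_{i\le n}$. Lyapunov's theorem states that an atomless finite-dimensional vector measure has a convex range. Applying it repeatedly gives a Borel partition $(B_i)$ of $O$ with

$$
B_i\subseteq A_{a_i},\qquad \mu_c(B_i)=\ell_ip_c(a_i)\quad\text{for all }c. \tag{4.1}
$$

**Lemma 4.2.** (RANKS) *Let $H_1<\dots<H_n$ be disjoint intervals. If $g\in\mathcal G(O)$ satisfies $\sum_i\mu_c(B_i\setminus g_1^{-1}(H_i))\le\eta$ for all $c$, then*

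$$
\|[\pi_g]-\kappa(w,\dots,w)\|\le J(n+1)\eta .
$$

*Proof.* In the model (2.1), let $Y_c=h^g_c(\nu_1)$, and let $\tau$ be the first coordinate of $\nu_1$. Choose a nondecreasing $\iota:\mathbb R\to\{1,\dots,n\}$ that equals $i$ on $H_i$. Then $\iota(g_1(Y_c))$ is a nondecreasing function of $\tau$. With probability at least $1-\eta$, it is the index of the set $B_i$ that contains $Y_c$.

The index of the entry that cluster $c$ reads at time $\tau$ is also nondecreasing in $\tau$. By (4.1), the laws of these two nondecreasing functions are within $\eta$. Their corresponding jump locations therefore differ by at most $\eta$, and the functions disagree with probability at most $n\eta$.

So the category of $Y_c$ equals $R_cw(\tau)$ except with probability at most $(n+1)\eta$. Summing over $c$ completes the proof. □

These lemmas lead to the main result.

**Proposition 4.1.** (IDENTIFIED SET UNDER THE WEAK ORDER RESTRICTION) *Let $K\ge2$, and let $\mu_1,\dots,\mu_J$ be absolutely continuous probability measures concentrated on a connected open set $O\subseteq\mathbb R^K$. Then, in the weak topology,*

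$$
\overline{\mathcal I}=\overline{\{\pi_g:\ g\in\mathcal G(O)\}}=\Pi^= .
$$

*In particular, $\mathcal I$ is dense in $\Pi(\mu_1,\dots,\mu_J)$ if and only if the $\mu_c$ are pairwise distinct.*

*Proof.* The set $\Pi^=$ is weakly closed. By Lemma 2.1, it suffices to approximate each $\pi\in\Pi^=$ by couplings $\pi_g$. Clusters with equal distributions have identical outcomes under both $\pi$ and $\pi_g$. We may therefore keep one cluster from each such group and assume that the $\mu_c$ are distinct.

Put $\bar\mu=\sum_c\mu_c$ and fix $\varepsilon>0$. Choose a finite partition of $O$ whose cells have diameter at most $\varepsilon$, apart from cells of total $\bar\mu$-mass at most $\varepsilon$. Refine it so that the vectors $p_c$ are distinct. Proposition 3.1 gives a balanced word $w$ with $\|\kappa(w,\dots,w)-[\pi]\|\le\varepsilon$.

Choose $(B_i)$ as in (4.1), and open intervals $H_1<\dots<H_n$ inside the first projection of $O$. Apply Lemma 4.1 with $N_i=O\cap\{y:y_1\in H_i\}$ and $\eta=\varepsilon/(J(n+1))$. Lemma 4.2 then gives $\|[\pi_g]-[\pi]\|\le2\varepsilon$. By the choice of partition, $\pi_g\to\pi$ weakly as $\varepsilon\to0$.

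For the last claim, note that the independent coupling lies outside $\Pi^=$ if two of the distributions coincide. □

### 4.2 Treatment effects

Suppose that there are two periods and that cluster $J$ is the only control. Let $\rho$ be the density of its second-period distribution with respect to $\mu_J$. For bounded Borel functions $f_c$, consider the counterfactual means

$$
m_c=\mathbb E[f_c(h_c(\nu_2))],\qquad c<J.
$$

Let $F_\rho^{-1}$ be the quantile function of $\rho$ under $\mu_J$, and $F_{f_c}^{-1}$ that of $f_c$ under $\mu_c$.

**Corollary 4.2.1.** (SHARP BOUNDS) *Let Assumption 2.1.1 hold, and let the $\mu_c$ be pairwise distinct. With or without Assumption 2.1.2, the closure of the identified set for $(m_c)_{c<J}$ is*

$$
\prod_{c<J}\left[\int_0^1F_\rho^{-1}(1-q)F_{f_c}^{-1}(q)\,dq,\ \ \int_0^1F_\rho^{-1}(q)F_{f_c}^{-1}(q)\,dq\right]. \tag{4.2}
$$

*Proof.* Injectivity of $h_J$ gives $d\lambda_2/d\lambda_1=\rho\circ h_J$. Hence $m_c=\mathbb E_\pi[\rho(Y_J)f_c(Y_c)]$, where $\pi$ is the first-period coupling.

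With fixed marginals, the mean of a product is smallest for the countermonotone coupling and largest for the comonotone coupling (Cambanis et al. [1976]). This gives the bounds. Mixing these couplings and gluing along $Y_J$ shows that every point of (4.2) is attained by some $\pi\in\Pi(\mu_1,\dots,\mu_J)$.

Take $\pi_{g_n}\to\pi$ from Proposition 4.1. In the model (2.1), let $\lambda_2$ have density $\rho\circ h_J^{g_n}$. This reproduces the second-period control distribution. Since $\lambda_2$ is atomless, the treated outcome functions can be chosen to reproduce the remaining data exactly.

Finally, approximate $\rho$ in $L^1(\mu_J)$, and then $f_c$ in $L^1(\mu_c)$, by bounded continuous functions. The marginals are fixed, so the errors are uniform in $n$. The counterfactual means therefore converge to those under $\pi$. □

**Example 4.2.1.** (ALMOST IDENTICAL SCHOOLS) Let $J=K=2$, with scores in $(0,1)^2$. The control school has density $1$ in the first period and $2y_1$ in the second. The treated school has first-period density

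$$
1+\delta(2y_1-1)(2y_2-1),\qquad|\delta|<1 .
$$

Consider the counterfactual mean of its second score. The two lexicographic orders in the original coordinates give $1/2+\delta/18$ and $1/2$.

Under the weak order restriction, the mean is identified and equal to $1/2$ when $\delta=0$. For every $\delta\ne0$, the closure of its identified set is $[1/3,\,2/3]$.

### 4.3 Testing and inference

Additional controls and periods impose further equations on the model. The next result shows that the order restriction can satisfy all of them to any accuracy. Suppose that we observe independent random samples of fixed finite sizes from each cluster and period. Call a model *ordered* if it satisfies Assumptions 2.1.1 and 2.1.2.

**Corollary 4.3.1.** (NO GAIN FOR INFERENCE) *Fix a model that satisfies Assumption 2.1.1 and has pairwise distinct $\mu_c$.*

*(a) There are ordered models whose observed and counterfactual outcome distributions, for every cluster and period, converge to those of this model in total variation.*

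*(b) A test with level $\alpha$ over all ordered models rejects in this model with probability at most $\alpha$.*

*(c) Suppose that a closed confidence interval for the counterfactual mean of a bounded function has coverage at least $1-\alpha$ in all ordered models. Then it has coverage at least $1-\alpha$ in this model.*

*Proof.* Let $\pi$ be the first-period coupling, and let $\rho_{tc}$ be the density of $(h_c)_\#\lambda_t$ with respect to $\mu_c$. By injectivity, $\rho_{tc}(Y_c)=\rho_{t1}(Y_1)$ holds $\pi$-almost surely.

Take $\pi_{g_n}\to\pi$. In the model (2.1), let the period-$t$ unobservable have density $\rho_{t1}\circ h_1^{g_n}$, and match the treated distributions exactly. The total variation error for the untreated outcome of cluster $c$ in period $t$ is at most

$$
\mathbb E_{\pi_{g_n}}|\rho_{t1}(Y_1)-\rho_{tc}(Y_c)| .
$$

This tends to zero by the $L^1$ approximation used in Corollary 4.2.1, which proves (a). The laws of the samples then converge in total variation, which proves (b).

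For (c), the means $m^{(n)}$ in the ordered models converge to the true mean $m$. In the fixed model, the interval contains $m^{(n)}$ with probability at least $1-\alpha-o(1)$. So with probability at least $1-\alpha$ it contains $m^{(n)}$ for infinitely many $n$. Being closed, it then contains $m$. □

## 5 Extension: an approximately known order

With known coordinates, Proposition 3.3 of Arkhangelsky [2017] identifies the entire map between two clusters. I now show which part of that conclusion survives a small uniform error in the coordinates. Let $F_c$ be the distribution function of the first outcome $Y_{c1}$ in cluster $c$.

**Proposition 5.1.** (SMALL ERRORS IN THE COORDINATES) *Let $J=2$, $K\ge2$ and $O=(0,1)^K$. Suppose that both densities are continuous and positive on $[0,1]^K$, and that $F_1\neq F_2$ almost everywhere on $(0,1)$. A coupling $\pi\in\Pi(\mu_1,\mu_2)$ is a weak limit of couplings $\pi_{g_n}$, with $g_n\in\mathcal G(O)$ converging uniformly to the identity, if and only if $F_1(Y_{11})=F_2(Y_{21})$ holds $\pi$-almost surely.*

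*Proof.* Under $\pi_{g_n}$, the first coordinates of $g_n(Y_1)$ and $g_n(Y_2)$ are comonotone. This property passes to the limit, which proves necessity.

For sufficiency, fix $\varepsilon>0$ and put $T=F_2^{-1}\circ F_1$. The fixed points of this increasing homeomorphism form a null set. Each component of their complement is tiled by the iterates of one interval. Keep finitely many components and iterates, and subdivide the intervals. This gives finitely many chains

$$
I_0,\quad I_1=T(I_0),\quad\dots,\quad I_n=T^n(I_0)
$$

of disjoint open intervals of length at most $\varepsilon$, whose non-final members carry $F_1$-mass at least $1-\varepsilon$.

Divide each slab $I_k\times(0,1)^{K-1}$ into boxes $I_k\times C$, where $C$ is a cube of side at most $\varepsilon$. Use these boxes and the finitely many remaining slabs as categories, ignoring null sets. Under $\pi$, we have $Y_{11}\in I_k$ if and only if $Y_{21}\in I_{k+1}$.

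I construct a word for each slab. Over $I_0$, list each box once with size one. Given the word over $I_k$, split the time that cluster 1 spends on each entry with letter $a$ in the proportions $[\pi](a'\mid a)$. A piece of duration $d$ with label $a'$ becomes the entry $(a',d/p_2(a'))$ of the word over $I_{k+1}$. The sizes of $a'$ sum to one, because $\pi$ has second marginal $\mu_2$.

Give each remaining slab one entry of size one, and concatenate all words in the order of their slabs. The resulting word $w$ is balanced. Cluster 1 reads the slab over $I_k$ during the time interval $F_1(I_k)=F_2(I_{k+1})$, exactly when cluster 2 reads the slab over $I_{k+1}$. Hence $\|\kappa(w,w)-[\pi]\|\le\varepsilon$.

Choose the sets $B_i$ as in (4.1). Divide the base of each slab into consecutive intervals $H_i$, one for each entry. Apply Lemma 4.1 separately inside each open box, with $N_i$ the part of that box above $H_i$, and let $g$ be the identity elsewhere. This map preserves every box, so it moves points by at most $\sqrt K\varepsilon$.

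For small $\eta$, Lemma 4.2 gives $\|[\pi_g]-[\pi]\|\le2\varepsilon$. The remaining slabs have mass at most $\varepsilon$ under each $\mu_c$. Letting $\varepsilon\to0$ proves the claim. □

## 6 Conclusion

With two or more absolutely continuous outcomes, a common lexicographic order in unknown coordinates constrains the closure of the set of pretreatment couplings in exactly one way: clusters with identical distributions have identical potential outcomes. Requiring the coordinates to be smooth, or to be shared by many clusters, does not change this conclusion.

These results concern closures, and I do not characterize the couplings that are attained exactly. The constructions also provide no bound on the derivatives of $g$. Quantitative restrictions on those derivatives, or a parametric form for the index, may give informative bounds, and I leave that question open.
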